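# A SHORT PROOF FOR LINEAR PROGRAMMING IN A MARKOV CHAIN

Claude

*Autonomous unpublished manuscript*

## PREFACE

This note simplifies the proof of a theorem of Dantzig and Wolfe on controlled Markov chains. The proof is complete at the end of Sec. 3 and can be read without any knowledge of linear programming.

## SUMMARY

Each state of a finite Markov chain is offered a finite, nonempty set of transition distributions, each with a cost. Choosing distributions and an equilibrium of least expected cost is known to be equivalent to a linear program. The equivalence is proved here from compactness and the existence of equilibria, without basic solutions, rank, duality, or any assumption on recurrence. The finite procedure for solving the problem is then recovered, with one phase instead of two, when the alternatives are listed or are the extreme points of polyhedra on which the cost is bounded below.

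## CONTENTS

1. Introduction
2. The Problem
3. Equivalence with a Linear Programming Problem
4. Computation: The Master Problem
5. The Subproblem and Termination

References

## 1. INTRODUCTION

Many problems of repeated decision amount to selecting the rows of a transition matrix. A storekeeper, for instance, decides how much to order at each level of stock. Each decision has a cost and fixes the distribution of the next level, and the aim is a small cost per period in equilibrium. If the unknowns are taken to be the frequencies with which each decision is made at each level, the problem becomes linear. The linear problem, however, allows several decisions to be mixed at one level, and it must be shown that mixing gains nothing.

Manne [8] gave such a linear formulation, and Wagner [10] showed that it has an unmixed optimum. The version treated here is that of Dantzig and Wolfe [2]. They pass to a basic optimal solution and observe that no transition it uses leaves the occupied states. They then bound the rank of its columns by means of a dependence among the rows, and count. A second route, found in Hordijk and Kallenberg [6] for the harder problem of optimality from every starting state, selects among the decisions in use and certifies the selection by duality and complementary slackness. A third splits the path of the chain at its returns to a state. Luo and Pappas [7] give a recent version, assuming a single recurrent class.

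The proof below takes any optimum $y$, keeps one of its decisions at each occupied state, and forms an equilibrium $z$ of the decisions kept. If $z$ cost more than $y$, a small step from $y$ directly away from $z$ would lower the cost.

The first two routes already need the existence of an equilibrium, the attainment of the minimum, and the observation about occupied states. The saving is that this one step replaces everything else: the theorem on basic solutions, the rank bound and the count in the first route, and the duality theorem in the second.

The individual devices are not new. The observation about occupied states is in [2], and the selection of decisions is in [6]. Subtracting an unmixed solution from a mixed one is the device by which network flows are decomposed [4]. It is used by Feinberg and Rothblum [3] for total rewards and by Guillot and Stauffer [5] for stochastic shortest paths. The argument of [5] is the closest to the present one, and its authors announce there an extension to homogeneous balance equations such as those below. The contribution of this note is only the short proof assembled from these devices, which the writer has not seen in print.

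## 2. THE PROBLEM

A *distribution* is a nonnegative row vector whose components add to one. For each state $i=1,\dots,n$ there are given a finite, nonempty set $S_i$ of distributions with $n$ components, and a real cost $c_i(P)$ for every $P$ in $S_i$. Once a member $P_i$ of each $S_i$ has been chosen, an *equilibrium* is a distribution $x$ with $\sum_i x_iP_i=x$.

Let $e_i$ be the $i$-th unit vector, and put $T_i=\{P-e_i : P\in S_i\}$ and $\bar c_i(P-e_i)=c_i(P)$. The problem, numbered (2.4, 2.5) in [2], is this:

*Choose $Q_i$ in $T_i$ $(i=1,\dots,n)$ and $x$ so as to minimize*

$$\sum_i \bar c_i(Q_i)\,x_i \tag{2.1}$$

*subject to*

$$x_i\ge 0,\qquad \sum_i x_i=1,\qquad \sum_i x_iQ_i=0. \tag{2.2}$$

A chain may have several equilibria, and the minimum is taken over all of them.

Only one fact about Markov chains will be used: *a square matrix $A$ whose rows are distributions has an equilibrium $x=xA$.* The classical averaging proof is as follows. For any distribution $u$, the distributions $u_N=(u+uA+\dots+uA^{N-1})/N$ satisfy

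$$u_NA-u_N=(uA^N-u)/N\longrightarrow 0 .$$

By compactness they have a limit point, which is an equilibrium. In particular, (2.2) can be satisfied.

## 3. EQUIVALENCE WITH A LINEAR PROGRAMMING PROBLEM

List the members of $S_i$ as $P_i^k=(p_{i1}^k,\dots,p_{in}^k)$ for $k=1,\dots,K_i$. Write $Q_i^k=P_i^k-e_i$ and $c_{ik}=c_i(P_i^k)$. The linear problem is this:

*Minimize*

$$c\cdot y=\sum_{i,k}c_{ik}\,y_{ik} \tag{3.1}$$

*subject to*

$$y_{ik}\ge 0,\qquad \sum_{i,k}y_{ik}=1,\qquad \sum_{i,k}y_{ik}Q_i^k=0. \tag{3.2}$$

In components, the last equation reads

$$\sum_{i,k}y_{ik}\,p_{ij}^k=\sum_k y_{jk}\qquad (j=1,\dots,n). \tag{3.3}$$

A point satisfying the constraints of a problem is *feasible*, and a feasible point of least cost is a *solution*. Call $y$ *pure* if no state $i$ has more than one positive $y_{ik}$.

**Lemma.** *The problem (3.1, 3.2) has a pure solution.*

*Proof.* The feasible set is compact. It is nonempty, since one may take for the $y_{i1}$ an equilibrium of $P_1^1,\dots,P_n^1$ and set the other components to zero. Hence there is a solution $y$. Let $I$ be the set of states $i$ having some $y_{ik}>0$, and for each $i$ in $I$ choose one such $k=k(i)$.

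If $j\notin I$, the right side of (3.3) is zero, so $p_{ij}^{k(i)}=0$ for all $i\in I$. The rows of the matrix $\big(p_{ij}^{k(i)}\big)_{i,j\in I}$ are therefore distributions, and it has an equilibrium $x$. Put $z_{i,k(i)}=x_i$ for $i\in I$, and let all other $z_{ik}$ be zero. For $z$, equation (3.3) is the equilibrium equation when $j\in I$ and is $0=0$ otherwise. Thus

$$z\text{ is pure and feasible, and vanishes wherever }y\text{ does.} \tag{3.4}$$

It follows that $y+\varepsilon(y-z)$ is nonnegative for small $\varepsilon>0$. It satisfies the equations in (3.2) because $y$ and $z$ do. Its cost $c\cdot y+\varepsilon(c\cdot y-c\cdot z)$ is therefore at least $c\cdot y$. Hence $c\cdot z\le c\cdot y$, and $z$ is a solution. ∎

**Theorem** (Dantzig and Wolfe). *For finite, nonempty sets $S_i$, the problems (2.1, 2.2) and (3.1, 3.2) both have solutions, and their minima are equal. Moreover:*

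*(i) Every pure solution $y$ of (3.1, 3.2) yields a solution of (2.1, 2.2) as follows. Where $y_{ik}>0$, take $x_i=y_{ik}$ and $Q_i=Q_i^k$. At the remaining states, take $x_i=0$ and any $Q_i$ in $T_i$.*

*(ii) Every solution of (2.1, 2.2) yields a solution of (3.1, 3.2) by*

$$y_{ik}=\begin{cases}x_i&\text{if }Q_i^k=Q_i,\\ 0&\text{otherwise.}\end{cases} \tag{3.5}$$

*Proof.* Substituting (3.5) turns (3.1) and (3.2) into (2.1) and (2.2). Also, every pure feasible $y$ arises through (3.5) from each of the choices described in (i). So (3.5) maps the feasible points of (2.1, 2.2) onto the pure feasible points of (3.1, 3.2), and it preserves cost. By the Lemma, the minimum of (3.1, 3.2) is attained among these. The minima thus agree, and a feasible point of (2.1, 2.2) is a solution exactly when its image is. ∎

Every choice in the proof of the Lemma was free: any solution $y$, any selection $k(i)$ from it, and any equilibrium of that selection on $I$ give a solution. Suppose, for example, that all the available chains are irreducible, and take for $y$ the average of two pure solutions. Then every state-by-state combination of two optimal policies is optimal, which is a theorem of Ortner [9].

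The rank argument of [2] also shows that all basic feasible points are pure, a fact needed in computation. This follows from the same construction.

**Corollary.** *If $y$ satisfies (3.2), and the vectors $(1,Q_i^k)$ with $y_{ik}>0$ are linearly independent, then $y$ is pure.*

*Proof.* Only the feasibility of $y$ was used to obtain (3.4). The components of $y-z$ are the coefficients of a linear relation among these vectors, so $y=z$. ∎

## 4. COMPUTATION: THE MASTER PROBLEM

The procedure of [2] is the simplex method, with columns produced as they are needed. Its preliminary search for a feasible point can be omitted by the familiar device of a penalty cost, for which an explicit value is available here.

### The Start

Pick any one $P_i$ from each $S_i$, and a number $M>\max_i c_i(P_i)$. An equilibrium of these $P_i$ costs less than $M$, so the minimum $v$ of (3.1, 3.2) is less than $M$. Consider the problem of minimizing

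$$c\cdot y+Ms_0 \tag{4.1}$$

over $y\ge0$ and $s=(s_0,\dots,s_n)\ge 0$, subject to

$$\sum_{i,k}y_{ik}\,(1,Q_i^k)+s=(1,0,\dots,0). \tag{4.2}$$

The components of each $Q_i^k$ add to zero, so adding the last $n$ equations gives $s_1=\dots=s_n=0$. Hence $0\le s_0\le 1$, and $y$ is $1-s_0$ times a point satisfying (3.2). The cost (4.1) is then at least $(1-s_0)v+s_0M$, which exceeds $v$ unless $s_0=0$. The solutions of (4.1, 4.2) are therefore exactly those of (3.1, 3.2), with $s=0$ adjoined.

The columns belonging to $s$ form an identity matrix, which serves as the first feasible basis.

### The Iterative Step

Given a basis, determine prices $\pi=(\pi_0,\dots,\pi_n)$ so that $\pi\cdot a$ equals the cost of $a$ for every basic column $a$. The *reduced cost* of any column $a$ is its cost less $\pi\cdot a$.

1. Look for a column of negative reduced cost.
2. If there is none, stop.
3. Otherwise bring it into the basis, choose the departing column by the lexicographic rule of [1], and repeat.

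## 5. THE SUBPROBLEM AND TERMINATION

Step 1 is carried out as in [2]. The $n+1$ columns belonging to $s$ are examined directly. For the others, it suffices to minimize, for each $i$, the reduced cost

$$c_i(P)-\pi_0+\pi_i-\sum_{j=1}^n\pi_jp_j \tag{5.1}$$

over $P=(p_1,\dots,p_n)$ in $S_i$. Each $S_i$ may be given in either of two ways.

**(a)** Its members and their costs are listed. The minimum is then found by inspection.

**(b)** Finitely many linear inequalities define a nonempty polyhedron of points $(P,t)$, on which $P$ is a distribution and $t$ is bounded below. (This bound is tacit in [2], where the subproblem would have no minimum without it.) The set $S_i$ consists of the $P$ occurring in extreme points, and $c_i(P)$ is the least $t$ for which $(P,t)$ is extreme.

In case (b), replace $c_i(P)$ by $t$ in (5.1) and minimize over the polyhedron. The function is bounded below and the polyhedron contains no line, so linear programming finds a minimizing extreme point $(P,t)$. Here $t=c_i(P)$, since a smaller $t$ with the same $P$ would give a smaller value. Every point $(P',c_i(P'))$ with $P'$ in $S_i$ lies in the polyhedron, so $P$ minimizes (5.1). Taking $\pi=0$ supplies the member of $S_i$ needed to choose $M$.

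Termination rests, as in [2], on the following theorem of [1]. *Let a linear program in nonnegative variables have equality constraints with nonnegative right side, finitely many columns including an identity matrix, and a bounded feasible set. Started from the identity basis, the lexicographic simplex method stops after finitely many steps at an optimal basis, whichever column of negative reduced cost enters at each step.*

The problem (4.1, 4.2) meets these conditions in both cases, since a polyhedron has finitely many extreme points. By Sec. 4, the final $y$ solves (3.1, 3.2). Its positive components belong to basic columns, so it is pure by the Corollary. Part (i) of the Theorem then gives a solution of (2.1, 2.2).
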